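\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Gup}{\mathcal{G}_\uparrow}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lfdr}{lfdr}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\slope}{sl}

\title{Exponentially accurate calibration without labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score attached to a hypothesis is calibrated if it equals the probability, given the score, that the null is true. Local false discovery rates can be estimated only at polynomial rates, which suggests that calibration error must also decay polynomially. We show that it can be exponentially small. Among $m$ unlabeled $p$-values with a known expected number $s\le m/2$ of non-nulls, the minimax Brier regret subject to calibration error at most $\eps\le m^{-2}$ has exact order $m^{-1}\min\{s,\sqrt{s\log(1/\eps)}\}$. The upper bound assumes nothing about the alternative, and the lower bound holds even if the labels of all other hypotheses are revealed. Our method announces its scores first and then assigns hypotheses to them, using a selection rule that fixes both the size of a set and its expected number of nulls. A variant needs neither the null proportion nor a two-groups model. The construction also applies to arbitrary test statistics with a known null distribution, where it is universally consistent with any prescribed subexponential calibration error.
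\end{abstract}

\section{Introduction}\label{sec:intro}

A scientist who runs thousands of tests would like to report, for each one, the probability that its null hypothesis is true. Empirical Bayes methods supply such numbers by estimating the local false discovery rate, or lfdr \citep{efron2001,efron2010}. \citet{wadekar2026} propose judging these numbers as forecasts: hypotheses that receive the score $0.1$ should be null one time in ten. They show that tools for calibrating forecasts remain usable when no outcome is ever observed, and that isotonic calibration has Brier regret $O(m^{-1/2})$ for $m$ tests with a known null proportion. They set perfect calibration aside as out of reach.

This leaves open how close to perfect calibration one can get. The natural guess is that scores can be no better calibrated than the lfdr can be estimated. For the false discovery rate (FDR), however, the analogous guess is wrong. The procedure of \citet{bh1995} attains its error rate exactly at every sample size, however poorly the alternative can be estimated.

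We show that calibration comes exponentially close to sharing this property, and we determine the cost. Suppose $s$ of the $m$ hypotheses are expected to be non-null. Scores with calibration error at most $\eps\le m^{-2}$ can have Brier regret of order
\begin{equation}\label{eq:rate}
r_\eps=\frac{s}{m}\,\min\left\{1,\sqrt{\frac{\log(1/\eps)}{s}}\right\},
\end{equation}
and no better in the worst case. The factor $s/m$ is the order of the Brier score of a constant forecast. Thus $s$ signals buy a calibration error of $e^{-o(s)}$ at a vanishing relative cost. For example, with a fixed null proportion, error $m^{-100}$ is compatible with regret $O(\sqrt{\log m/m})$.

The method reverses the usual order of operations. Post-hoc calibration normally groups the hypotheses and then estimates a score for each group, and the estimation error becomes calibration error. We use half of the data to announce a list of scores and group sizes. We then fill the groups from the other half in a way that makes the announcement true.

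\paragraph{Our contributions.} There are three main results.
\begin{enumerate}
\item We give an \textbf{exact selection rule} that picks a prescribed number of $p$-values while giving each null a prescribed chance of being picked (Lemma~\ref{lem:select}). It leads to a method we call tier calibration.
\item We prove that \eqref{eq:rate} is the \textbf{minimax price of near-perfect calibration}, up to universal constants and jointly in $m$, $s$ and $\eps$ (Theorem~\ref{thm:main}).
\item We obtain \textbf{guarantees beyond the two-groups model for $p$-values}: for fixed hypotheses with an unknown null proportion and arbitrary non-null $p$-values (Theorem~\ref{thm:fixed}), and for general test statistics (Theorem~\ref{thm:general}). \citet{wadekar2026} raise the extension to general statistics as an open direction.
\end{enumerate}

\paragraph{Related work.} \citet{xiang2025} show that the true lfdr is perfectly calibrated, including when the hypotheses are fixed. For estimated lfdrs, the closest exact finite-sample results concern a single hypothesis, the last rejection of the support line procedure \citep{soloff2024,mostow2026}. Our selection rule runs a support line within each residue class of ranks, and its proof adapts the differentiation argument in Lemma~2 of \citet{soloff2024}. The announced scores come from a coarsened Grenander estimator, as used for the lfdr by \citet{strimmer2008}. To handle an unknown null proportion we use the reciprocal-count device of \citet{storey2004}.

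With labels, distribution-free bounds on calibration error decay polynomially \citep{gupta2021,vanderlaan2023}. Venn--Abers predictors \citep{vovk2014} have an exact guarantee, but they return two probabilities, and the calibrated one is selected by the unknown label. \citet{hu2026} study calibration jointly with accuracy in online prediction with observed outcomes. The link between calibrated forecasts and garblings of an experiment is classical \citep{degroot1983}. What we add is a way to garble an \emph{unknown} experiment into a prescribed one.

\section{Framework: calibration error in multiple testing}\label{sec:framework}

Let $Y_i=1$ if the $i$th null hypothesis is true and $Y_i=0$ otherwise. Until Section~\ref{sec:beyond}, the pairs $(p_i,Y_i)$ are i.i.d.\ copies of $(p,Y)$. The null proportion $\pi_0=\PP\{Y=1\}$ is known, null $p$-values are uniform, and non-null $p$-values have an arbitrary distribution on $(0,1]$. We write $\pi_1=1-\pi_0$, $s=m\pi_1$ and $\lfdr(t)=\PP\{Y=1\mid p=t\}$. The letters $c,C$ and the notation $O(\cdot)$ involve only positive universal constants.

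\subsection{Calibration error and Brier regret}

A \emph{method} maps the $p$-values, possibly at random, to scores $S_1,\dots,S_m\in[0,1]$. Let $\cF_i$ be the information held by a reader of score $i$, including $S_i$ itself. The calibration error is
\[
\CE(\cF)=\frac1m\sum_{i=1}^m\E\,\bigl|\PP\{Y_i=1\mid\cF_i\}-S_i\bigr|.
\]
We write $\CE$ when $\cF_i=\sigma(S_i)$. This is the usual expected calibration error, with no binning or smoothing. By Jensen's inequality, $\CE\le\CE(\cF)$.

The constant score $\pi_0$ has $\CE=0$, so we also need to measure informativeness. Following \citet{wadekar2026}, we use Brier regret against the class $\Gup$ of nondecreasing maps from $[0,1]$ to $[0,1]$:
\[
\Reg=\frac1m\sum_{i=1}^m\E(Y_i-S_i)^2-\inf_{g\in\Gup}\E(Y-g(p))^2 .
\]
Call a sequence of methods \emph{consistent} if $\Reg\to0$ for every nonincreasing alternative density.

\subsection{Two obstacles}

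Two familiar formats rule out very small calibration error.

\begin{proposition}\label{prop:obstacles}
Let $\pi_0=1/2$. For all large $m$, each of the following bounds holds for some nonincreasing alternative density.
\begin{enumerate}
\item[(a)] Let $\hat g$ be a consistent map fitted on $m$ labeled observations $\cD$. On a fresh pair $(p,Y)$,
\[\E\,\bigl|\PP\{Y=1\mid\cD,\hat g(p)\}-\hat g(p)\bigr|\ge c\,m^{-1/2}.\]
\item[(b)] If $\cF_i=\sigma(S_1,\dots,S_m)$, then every consistent method has $\CE(\cF)\ge c\,m^{-2}$.
\end{enumerate}
\end{proposition}

Part (a) leads us to score a batch of hypotheses jointly. Part (b) shows that the reader cannot condition on all $m$ scores. Our reader will condition on all the training data and on all the scores in the batch. For a fitted map applied to each $p$-value separately, this is exactly the criterion in (a).

\section{Tier calibration and the price of near-perfect calibration}\label{sec:tiers}

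\subsection{An exact selection rule}

Thresholding gives each null a known chance of selection but selects a random number of hypotheses. Taking the $k$ smallest $p$-values fixes the number but leaves the chance unknown. We need to control both.

Given $a>0$ and at least $k\ge1$ points in $[0,2a]$, sort them as $x_{(1)}\le x_{(2)}\le\cdots$, ordering equal values at random. In each of the $k$ residue classes of ranks modulo $k$, select the rank $r$ that minimizes
\begin{equation}\label{eq:select}
x_{(r)}-ar/k,
\end{equation}
taking the smallest minimizer. Exactly $k$ points are selected.

\begin{lemma}\label{lem:select}
Fix all points but one. Suppose that at least $k$ of the fixed points lie in $[0,a]$ and at most $k-1$ lie in $(a,2a]$. Then the set of positions in $[0,2a]$ at which the remaining point is selected has Lebesgue measure exactly $a$.
\end{lemma}

The hypotheses are two inequalities, which a pilot sample can certify up to an exponentially small failure probability. The conclusion is an equality. This is why estimation error does not turn into calibration error.

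\subsection{The procedure}

Let $m=2n$ and split the hypotheses uniformly at random into two halves. We describe how one half, the \emph{batch}, is scored using the other, the \emph{pilot}. The roles are then exchanged, so that every hypothesis receives a score. Let $H(I)$ and $N(I)$ count the pilot and batch $p$-values in a set $I$, and write $H(t)=H((0,t])$. Set
\[
L=\log(20m^2/\eps),\qquad h(x)=\bigl\lceil2\sqrt{Lx}+2L\bigr\rceil+1,\qquad \gamma(t)=\Gamma\,h(H(t)),\qquad\Gamma=14 .
\]

\paragraph{Step 1: coarsen the Grenander estimator.} List the vertices of the least concave majorant of $H$ on $[0,1]$, and write $\slope(x,y)=(H(y)-H(x))/(y-x)$. Scan the list from left to right, always keeping both endpoints. At an interior point $v$, let $z$ be the most recently kept point and $v^+$ the next point in the scan. Keep $v$ if and only if
\begin{equation}\label{eq:keep}
|v-z|\cdot|\slope(z,v)-\slope(v,v^+)|\ge\gamma(v).
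\end{equation}
Then scan the surviving list from right to left by the same rule. This leaves knots $0=z_0<\dots<z_K=1$. Bin $j$ is $(z_{j-1},z_j]$, with length $u_j$ and slope $d_j=\slope(z_{j-1},z_j)$.

\paragraph{Step 2: announce sizes and scores.} Put $h_b=h(H(z_b))$. Let $r_b=H(z_b)-h_b$ for $0<b<K$, with $r_0=0$ and $r_K=n$. With $\nu=n\pi_0$, tier $j$ is announced to have size and score
\[
n_j=r_j-r_{j-1},\qquad \ell_j=\min\{1,\nu u_j/n_j\}.
\]
Each $n_j$ is positive (Appendix~\ref{app:exact}). Apart from the corrections $h_b$, the score $\ell_j$ is a truncated block average of the pseudo-labels of \citet{wadekar2026}, computed on the pilot.

\paragraph{Step 3: choose two windows at each knot.} Cut each bin into two intervals of equal length. Call the one with the larger pilot count heavy and the other light, breaking ties arbitrarily, and regard each as a circle. For $0<b<K$, let $a_b=\min(u_b,u_{b+1})/2$. Among half-open arcs of length $a_b$, let $A_b$ have the largest pilot count in the heavy half of bin $b$, and let $B_b$ have the smallest pilot count in the light half of bin $b+1$. Each arc consists of at most two intervals. Define the \emph{core} $\Omega_b=(0,z_b]\setminus A_b$.

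\paragraph{Step 4: fill the tiers.} Lay the pieces of $A_b$ and then $B_b$ end to end, identifying them with $(0,a_b]$ and $(a_b,2a_b]$. Apply \eqref{eq:select} to the batch $p$-values in these windows, with $a=a_b$ and $k=k_b:=r_b-N(\Omega_b)$. Select none of them if $k_b<1$ or $k_b>N(A_b\cup B_b)$. Let $T_b$ consist of the selected hypotheses and the batch hypotheses in the core. Let $T_0$ be empty and $T_K$ the whole batch. These sets are nested because $\Omega_b\cup A_b\cup B_b\subset\Omega_{b+1}$ for $b+1<K$. Every hypothesis in \emph{tier} $j$, namely $T_j\setminus T_{j-1}$, receives the score $\ell_j$.

\subsection{Exactness}

Let $N^{-i}$ count the batch without hypothesis $i$, and define
\begin{align*}
G&=\{|N(I)-H(I)|\le h(H(I))-1\text{ for all intervals }I\},\\
G_i&=\{|N^{-i}(I)-H(I)|\le h(H(I))\text{ for all intervals }I\}.
\end{align*}
Then $G\subset G_i$, and $G_i$ does not depend on $p_i$.

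\begin{proposition}\label{prop:exact}
For any $p$-values, $G$ has probability at least $1-\eps/10$ over the split. On $G$, every tier $j$ has exactly $n_j$ members. On $G_i$, the set of values of $p_i$ that put hypothesis $i$ in tier $j$ has measure exactly $u_j$.
\end{proposition}

Outside a rare event, then, the tier sizes are constants given the pilot, and each null enters each tier with a known probability.

\subsection{The minimax theorem}

For a hypothesis $i$, let $\cF_i$ be generated by the split, the $p$-values in its pilot, and the tiers of all hypotheses in its batch. When $\eps=0$, tier calibration means reporting $\pi_0$ throughout.

\begin{theorem}\label{thm:main}
Let $m$ be even, $1\le s\le m/2$ and $0\le\eps\le m^{-2}$, and define $r_\eps$ by \eqref{eq:rate}.
\begin{enumerate}
\item[(a)] For every alternative distribution, tier calibration satisfies
\[\CE(\cF)\le\eps\qquad\text{and}\qquad\Reg\le C\,r_\eps.\]
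\item[(b)] Let $m\ge C$. If a method has $\CE\le\eps$ for every nonincreasing alternative density, then $\Reg\ge c\,r_\eps$ for some such density. This remains true if $S_i$ may depend on every label except $Y_i$.
\end{enumerate}
\end{theorem}

The upper bound uses the stronger calibration criterion and the lower bound uses the weaker one. At $\eps=0$, no perfectly calibrated method improves on the worst-case regret of the constant forecast by more than a constant factor. Any positive tolerance with $\log(1/\eps)=o(s)$ removes this obstruction.

\subsection{From scores to decisions}

An error of order $m^{-1/2}$ is consistent with $\sqrt m$ of the scores being entirely wrong, and those could be all the discoveries. An error much smaller than $1/m$ protects selections of any size.

\begin{corollary}\label{cor:decisions}
In the setting of Theorem~\ref{thm:main}(a):
\begin{enumerate}
\item[(a)] Let $\mathcal R$ be any subset of the batch, chosen using the pilot and the batch scores. Its FDR is within $m\eps$ of $\E\bigl[\sum_{i\in\mathcal R}S_i/\max(|\mathcal R|,1)\bigr]$.
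\item[(b)] Let a false negative cost $\alpha\in(0,1)$ and a false positive cost $1-\alpha$. The average risk of rejecting when $S_i\le\alpha$ exceeds that of the best $p$-value threshold by at most $Cr_\eps/\sqrt{1-\alpha}$.
\end{enumerate}
\end{corollary}

For instance, the rule of \citet{sun2007} rejects as long as the average score is at most $\alpha$. Applied within a batch, it has finite-sample FDR at most $\alpha+m\eps$.

\section{Beyond the two-groups model for $p$-values}\label{sec:beyond}

\subsection{Fixed hypotheses and an unknown null proportion}

Plugging in an estimate of $\pi_0$ would bring back an error of order $m^{-1/2}$. We instead overestimate $\pi_0$ on the pilot and let the batch make up the difference. Let $\Lambda=(5/6,1]$, and let $\Gamma$ and $C_0$ be large universal constants. If $n<C_0L$, report $1$ throughout. Otherwise make three changes.
\begin{enumerate}
\item Run Step 1 on $[0,2/3]$, so that $z_K=2/3$.
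\item In Step 2 use $\nu=6\{1+H(\Lambda)+h(n)\}$, and set $\ell_K=1$.
\item Let $\rho$ be $\nu/\{6(1+N(\Lambda))\}$, clipped to $[1,13/12]$. Let $w$ maximize $H(t)-12nt$ over $[2/3,5/6]$. Add the interval $W_b=(w,\,w+(\rho-1)z_b]$ to the core $\Omega_b$.
\end{enumerate}
As in \citet{xiang2025}, calibration for fixed hypotheses refers to an independent uniform index $J\in\{1,\dots,m\}$.

\begin{theorem}\label{thm:fixed}
Let $m$ be even and $0<\eps\le m^{-2}$. Fix the labels, with $m_1\le m/2$ non-nulls. Let the null $p$-values be independent and uniform. Let the non-null $p$-values be arbitrary numbers in $(0,1]$, of which $\bar m$ exceed $1/2$. The modified procedure has the following properties.
\begin{enumerate}
\item[(a)] It is conservative up to $\eps$: \ $\E\bigl(\PP\{Y_J=1\mid S_J\}-S_J\bigr)_+\le\eps$.
\item[(b)] If no non-null $p$-value exceeds $5/6$, then \ $\E\bigl[\,|\PP\{Y_J=1\mid S_J\}-S_J|\,1\{S_J<1\}\bigr]\le\eps$.
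\item[(c)] It competes with isotonic regression on the true labels:
\[
\E\sum_{i=1}^m(Y_i-S_i)^2\le\E\inf_{g\in\Gup}\sum_{i=1}^m(Y_i-g(p_i))^2+C\Bigl(\sqrt{m_1\log(1/\eps)}+\bar m+m\eps\Bigr).
\]
\end{enumerate}
\end{theorem}

By conditioning, the theorem also covers random non-null $p$-values with any joint distribution, provided they are independent of the nulls. The condition in (b) is a zero assumption \citep{efron2010}. Some such condition is needed, since a uniformly distributed non-null cannot be told apart from a null.

\subsection{General test statistics}

Return to the two-groups model with known $\pi_0$. Replace $p$ by a statistic $X$ in a countably generated measurable space, with known null distribution $P_0$. Suppose any learning algorithm turns $n$ unlabeled statistics into a predictor $\hat g$ with values in $[0,1]$. With $U$ uniform and independent, define
\begin{equation}\label{eq:pit}
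p=P_0\{x:\hat g(x)<\hat g(X)\}+U\,P_0\{x:\hat g(x)=\hat g(X)\},
\end{equation}
replacing the value $0$ by $1/m$. Split $m=3n$ hypotheses into thirds, which take turns as training set, pilot and batch.

\begin{theorem}\label{thm:general}
Let $1\le s\le m/2$ and $0<\eps\le m^{-2}$. For every alternative and every learning algorithm, the resulting scores satisfy
\[
\CE\le\eps,\qquad \frac1m\sum_{i=1}^m\E(Y_i-S_i)^2\le\E(Y-\hat g(X))^2+C\,r_\eps .
\]
Now fix $\pi_0\in[1/2,1)$ and tolerances $\eps_m\le m^{-2}$. If $\log(1/\eps_m)=o(m)$, there is a method such that, under every alternative, $\CE\le\eps_m$ and $\E(S_J-\PP\{Y_J=1\mid X_J\})^2\to0$. Otherwise no such method exists, even for $p$-values.
\end{theorem}

\section{Discussion}

Calibration and estimation are different statistical problems with different rates. Uncertainty about the alternative limits how informative the scores can be, but it need have only an exponentially small effect on whether they are correct as probabilities. This gives a finite-sample foundation to the proposal of \citet{wadekar2026} that calibration be a goal of multiple testing.

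\paragraph{Limitations and future directions.} These results identify what is possible, and we report no experiments. The constants are large: as specified, the procedure returns a constant score unless the pilot holds several hundred times $L$ hypotheses. The scores depend on a random split and are not monotone in the $p$-values. The guarantees concern probabilities. Realized null frequencies still fluctuate, as they do for the true lfdr. The proofs use independence and exact knowledge of the null distribution. It would be useful to find practical constants, to treat dependent nulls, and to determine the trade-off for $\eps>m^{-2}$ and for smooth alternatives.

\appendix
\section{Proofs of technical results}

\subsection{Proof of Proposition~\ref{prop:obstacles}}\label{app:obstacles}

All our lower bounds use one family. Let $\pi_0\ge1/2$, $I_1=(0,\pi_1]$ and $I_2=(\pi_1,2\pi_1]$. For $\theta\in[1/4,1/2]$, let the alternative density be $(1/2+\theta)/\pi_1$ on $I_1$, $(1/2-\theta)/\pi_1$ on $I_2$, and zero elsewhere. Its lfdr, denoted $\eta_\theta$, belongs to $\Gup$. Given all the $p$-values, the other labels and any external randomness, $Y_i$ has mean $\eta_\theta(p_i)$. Hence, with $J$ an independent uniform index,
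\begin{equation}\label{eq:regL2}
\Reg=\E_\theta(S_J-\eta_\theta(p_J))^2 .
\end{equation}
Put $\theta_0=1/4$ and $\theta_1=(1+\xi)/4$ for $\xi\in(0,1]$. The likelihood ratio of one labeled observation under $\theta_1$ against $\theta_0$ is $1+Z$, where $Z=\xi/3$ for a non-null in $I_1$, $Z=-\xi$ for a non-null in $I_2$, and $Z=0$ otherwise. Thus
\begin{equation}\label{eq:Z}
\E_{\theta_0}Z=0,\qquad|Z|\le1,\qquad\E_{\theta_0}Z^2\le\pi_1\xi^2 .
\end{equation}
In this proof $\pi_0=1/2$, so the marginal density is $f_\theta=1\pm\theta$ on the two halves of $(0,1]$.

\emph{(a)} Let $D(g)=\int_{I_1}g-\int_{I_2}g$. A fixed map $g$ has calibration error at least $|\E_\theta Y-\E_\theta g(p)|=|1/2-\int g-\theta D(g)|$. Its errors under $\theta_0$ and $\theta_1$ therefore sum to at least $\xi|D(g)|/4$. Since $D(\eta_{\theta_0})=-2/15$, consistency and \eqref{eq:regL2} give $\PP_{\theta_0}\{|D(\hat g)|\ge1/10\}\ge3/4$ for large $m$. Take $\xi=1/(2\sqrt m)$. By \eqref{eq:Z}, the two laws of $\cD$ are within total variation $\frac12\{(1+\xi^2/2)^m-1\}^{1/2}\le1/4$. So the two expected errors sum to at least $(3/4-1/4)\,\xi/40$.

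\emph{(b)} Suppose $\CE(\cF)\le\eps\le1$ for all $\theta$, and let $T=\sum_i(S_i-1/2)$. We have $\partial_\theta\log f_\theta=(1-2\eta_\theta)/\theta$. For any bounded function $\Phi$ of the scores, it follows that
\[
\frac{d}{d\theta}\E_\theta\Phi=-\frac2\theta\,\E_\theta\Bigl[\Phi\sum_i(Y_i-\tfrac12)\Bigr]=-\frac2\theta\,\E_\theta[\Phi T]+O(m\eps\|\Phi\|_\infty).
\]
Take $\Phi=T$ and use $|\E_\theta T|\le m\eps$ to get $\int_{1/4}^{1/2}\E_\theta T^2\,d\theta=O(m^2\eps)$. Now take $\Phi=m^{-1}\sum_iS_i^2$. Cauchy--Schwarz gives $|\E_{1/2}\Phi-\E_{1/4}\Phi|=O(m\sqrt\eps)$. By consistency, $\E_\theta\Phi\to\E_\theta\eta_\theta^2=1/\{4(1-\theta^2)\}$, so this difference tends to $1/15$. Hence $m\sqrt\eps\ge c$ for large $m$.\qed

\subsection{Proof of Lemma~\ref{lem:select}}

Let $y_1\le\dots\le y_q$ be the fixed points and $x$ the remaining one. Let $\Phi(x)$ be the sum over the $k$ classes of the minimum of \eqref{eq:select}. This function is continuous. Between consecutive fixed points, $x$ has a constant rank $r$, and $\Phi(x)=c_1+\min\{x-ar/k,c_2\}$ with $c_1,c_2$ not depending on $x$. So $\Phi'(x)=1\{x\text{ is selected}\}$ except at finitely many points, and the measure we want is $\Phi(2a)-\Phi(0)$.

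Let $\Phi^*$ be the sum over classes of $\min_r\{y_r-ar/k\}$. All classes are nonempty since $q\ge k$.

At $x=2a$, the fixed points keep their ranks and $x$ has rank $q+1$. The hypotheses give $y_{q+1-k}\le a$, so
\[
y_{q+1-k}-a(q+1-k)/k\le2a-a(q+1)/k .
\]
The term for $x$ does not lower the minimum in its class. Hence $\Phi(2a)=\Phi^*$.

At $x=0$, the point $x$ has rank $1$ and $y_r$ has rank $r+1$. Since $y_k\le a$, we have $y_k-a(k+1)/k\le-a/k$, so again the term for $x$ can be dropped. Shifting all ranks by one permutes the classes and lowers each of the $k$ minima by $a/k$. Hence $\Phi(0)=\Phi^*-a$.\qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

The next lemma applies whether Step 1 is run on $[0,1]$ or on $[0,2/3]$, with $t$ ranging over that interval.

\begin{lemma}\label{lem:knots}
(i) For $0<b<K$, \ $\min(u_b,u_{b+1})(d_b-d_{b+1})\ge\Gamma h_b$.

(ii) For every $\sigma\ge0$,
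\[
\max_b\{H(z_b)-\sigma z_b\}\ge\sup_t\{H(t)-\sigma t\}-2\max\{\gamma(t):H(t)\ge\sigma t\}.
\]
\end{lemma}

\begin{proof}
At its vertices the majorant equals $H$, so every list considered defines a concave polygon. Deleting other vertices can only increase the distances from $v$ to its neighbors and the drop in slope at $v$. So \eqref{eq:keep} in the first scan gives $u_b(d_b-d_{b+1})\ge\gamma(z_b)$, and in the second scan gives the same bound with $u_{b+1}$. This proves (i).

The supremum in (ii) is attained on the initial list. Suppose a scan deletes a point $v$ that maximizes $H(t)-\sigma t$ over the list being scanned. By maximality, $\sigma$ lies between $\slope(z,v)$ and $\slope(v,v^+)$. The value at the kept point $z$ is thus lower by $|v-z|\,|\slope(z,v)-\sigma|<\gamma(v)$. Also $H(v)\ge\sigma v$, because $0$ is on the list. Apply this to both scans.
\end{proof}

For $j<K$, part (i) gives $n_j\ge u_jd_j-h_j\ge(\Gamma-1)h_j>0$. Also $n_K>0$, since $r_{K-1}<n$.

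\emph{Probability of $G$.} Let $M=H+N$. Given the $p$-values, $N(I)$ is hypergeometric with $M(I)$ draws and mean $M(I)/2$. The inequality of \citet{hoeffding1963} for sampling without replacement gives
\[
\PP\bigl\{|N(I)-H(I)|>\sqrt{2LM(I)}\bigr\}\le2e^{-L}.
\]
Intervals pick out at most $m^2$ nonempty sets of hypotheses. So with probability at least $1-2m^2e^{-L}=1-\eps/10$, every discrepancy $d=|N(I)-H(I)|$ satisfies $d^2\le2L(2H(I)+d)$. This implies $d\le2\sqrt{LH(I)}+2L$.

\emph{The window counts.} Averaging over the position of the arc shows that $H(A_b)\ge a_bd_b$ and $H(B_b)\le a_bd_{b+1}$. By Lemma~\ref{lem:knots}(i), $H(A_b)-H(B_b)\ge\Gamma h_b/2$. In particular, each interval making up $A_b$ or $B_b$ has pilot count at most $H(z_b)$. Let $\tilde N$ denote $N$ on $G$, or $N^{-i}$ on $G_i$. Then
\begin{align}
\tilde N(\Omega_b\cup A_b)&\ge H(z_b)-h_b=r_b,\label{eq:low}\\
\tilde N(\Omega_b\cup B_b)&=\tilde N((0,z_b])-\tilde N(A_b)+\tilde N(B_b)\le H(z_b)-\Gamma h_b/2+5h_b\le r_b-1,\label{eq:high}
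\end{align}
since \eqref{eq:high} involves at most five intervals. Equivalently,
\begin{equation}\label{eq:sandwich}
\tilde N(B_b)+1\le r_b-\tilde N(\Omega_b)\le\tilde N(A_b).
\end{equation}

\emph{Conclusion.} On $G$, \eqref{eq:sandwich} shows that $k_b$ points are selected, so $|T_b|=r_b$. On $G_i$, let $p_i$ vary. Hypothesis $i$ belongs to $T_b$ if $p_i\in\Omega_b$, and does not if $p_i\notin\Omega_b\cup A_b\cup B_b$. While $p_i\in A_b\cup B_b$, the number $k_b=r_b-N^{-i}(\Omega_b)$ is constant, and \eqref{eq:sandwich} is the hypothesis of Lemma~\ref{lem:select}. So $\{p_i:i\in T_b\}$ has measure $|\Omega_b|+a_b=z_b$. Taking differences in $b$ proves both claims.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:decisions}}\label{app:upper}

For $\eps=0$, the constant score is perfectly calibrated and has Brier score $\pi_0\pi_1\le s/m$. Assume $\eps>0$.

\paragraph{Calibration.} Work conditionally on $\cD$, which now denotes the split and the pilot $p$-values, and let $q=\PP(G^c\mid\cD)$. Let $R_j$ and $V_j$ count the hypotheses and the nulls in tier $j$, and write $R=(R_j)$. The event $G_i$ is independent of $(p_i,Y_i)$. Proposition~\ref{prop:exact} therefore gives
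\begin{equation}\label{eq:EV}
\E V_j=\kappa\,\nu u_j+e_j,\qquad e_j\ge0,\qquad\sum_je_j\le nq,
\end{equation}
where $\kappa=\PP(G_i)\in[1-q,1]$ and $e_j$ collects the contributions of the events $G_i^c$.

The pairs (tier, label) in the batch are exchangeable. So for $i$ in tier $j$, $\PP\{Y_i=1\mid\cF_i\}=\E[V_j\mid R]/R_j$. Let $F\supset G$ be the event that $R_j=n_j$ for all $j$. Summing over the batch,
\begin{align*}
\sum_i\E\,\bigl|\PP\{Y_i=1\mid\cF_i\}-S_i\bigr|
&\le nq+\sum_j\bigl|\E[V_j1_F]-\min(n_j,\nu u_j)\PP(F)\bigr|\\
&\le nq+\sum_j\bigl|\E[V_j1_F]-\nu u_j\PP(F)\bigr|\\
&\le nq+\sum_j\bigl(|\kappa-\PP(F)|\,\nu u_j+e_j+\E[V_j1_{F^c}]\bigr)\le4nq .
\end{align*}
The second line uses $V_j\le n_j$ on $F$. Averaging over $\cD$ gives $\CE(\cF)\le4\eps/10$. Corollary~\ref{cor:decisions}(a) follows because the weights $1\{i\in\mathcal R\}/\max(|\mathcal R|,1)$ are $\cF_i$-measurable and lie in $[0,1]$.

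\paragraph{Reduction to a fixed cost.} Let $m_1$ be the number of non-nulls. Among all $m$ hypotheses, let $M(t)$ count the $p$-values at most $t$, and let $M_0(t)$ count the null ones. For $\alpha\in(0,1)$, let $t^*$ maximize $\Psi(t)=\alpha M(t)-M_0(t)$. Then $0\le\Psi(t^*)\le m_1$, and
\begin{align*}
\sum_i(\alpha-Y_i)1\{g(p_i)\le\alpha\}&\le\Psi(t^*)\qquad\text{for all }g\in\Gup,\\
\E\sum_i(\alpha-Y_i)1\{S_i\le\alpha\}&\ge\E\sum_i(\alpha-S_i)_+-m\eps .
\end{align*}
The second bound needs only $\E(\PP\{Y_J=1\mid S_J\}-S_J)_+\le\eps$. Define $D_\alpha=\E[\Psi(t^*)-\sum_i(\alpha-S_i)_+]$. The excess risk in Corollary~\ref{cor:decisions}(b) is at most $D_\alpha/m+\eps$. The identity $(Y-x)^2=1-Y-2\int_0^1(\alpha-Y)1\{x\le\alpha\}\,d\alpha$ \citep{schervish1989} gives
\begin{equation}\label{eq:reduce}
\E\sum_i(Y_i-S_i)^2-\E\inf_{g\in\Gup}\sum_i(Y_i-g(p_i))^2\le2\int_0^1D_\alpha\,d\alpha+2m\eps .
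\end{equation}
The left side is at least $m\Reg$.

\paragraph{Localization.} Let $\mu=n\pi_0\in[m/4,m/2]$, so that $M_0(t)$ is binomial with mean $2\mu t$. Apply Bernstein's inequality at $t=1/m,\dots,1$ and interpolate by monotonicity. The event
\[
E=\bigl\{|M_0(t)-2\mu t|\le C(\sqrt{Lmt}+L)\text{ for all }t\bigr\}
\]
then has probability at least $1-2me^{-L}\ge1-\eps/10$.

Work on $G\cap E$, and put $e(t)=\sqrt{L(mt+m_1)}+L$. Since $M(t)=O(mt+m_1+L)$, the quantities $h(H(t))$, $|H(t)-M(t)/2|$ and $|M_0(t)-2\mu t|$ are all $O(e(t))$. Let $\psi(t)=\alpha H(t)-\nu t$. As $\nu=\mu$,
\begin{equation}\label{eq:compare}
\psi(t)=\Psi(t)/2+O(e(t)),\qquad\Psi(t)\le m_1-(1-\alpha)mt/2+O(e(t)).
\end{equation}
If $\psi(t)\ge0$ or $\Psi(t)\ge0$, then $(1-\alpha)mt=O(m_1+L+\sqrt{Lmt})$. Solving gives $Lmt=O(m_1y+y^2)$, where $y=L/(1-\alpha)$. Hence
\begin{equation}\label{eq:local}
\psi(t)\ge0\text{ or }\Psi(t)\ge0\quad\Longrightarrow\quad e(t)=O(\Delta),\qquad\Delta:=\sqrt{m_1y}+y .
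\end{equation}

\paragraph{Regret.} On $G$ the tiers have their announced sizes, so
\begin{equation}\label{eq:gain}
\sum_{i\in\text{batch}}(\alpha-S_i)_+=\sum_j(\alpha n_j-\nu u_j)_+\ge\max_b(\alpha r_b-\nu z_b)\ge\max_b\{\psi(z_b)-h_b\}.
\end{equation}
A knot maximizing $\psi$ has $\psi\ge0$, so its $h_b$ is $O(\Delta)$ by \eqref{eq:local}. Lemma~\ref{lem:knots}(ii) with $\sigma=\nu/\alpha$, together with \eqref{eq:compare} and \eqref{eq:local}, gives
\[
\max_b\psi(z_b)\ge\psi(t^*)-O(\Delta)\ge\Psi(t^*)/2-O(\Delta).
\]
So on $G\cap E$, the left side of \eqref{eq:gain} falls short of $\Psi(t^*)/2$ by $O(\Delta)$. It never falls short by more than $m_1$, and $\min\{m_1,\Delta\}\le2\min\{m_1,\sqrt{m_1y}\}$. Adding the two halves,
\begin{equation}\label{eq:Dalpha}
D_\alpha\le\frac{C}{\sqrt{1-\alpha}}\,\E\min\bigl\{m_1,\sqrt{m_1L}\bigr\}+Cm\eps .
\end{equation}
Finally, $\E m_1=s$, $L=O(\log(1/\eps))$ and $\eps\le1/m\le r_\eps$. Jensen's inequality gives $D_\alpha\le Cmr_\eps/\sqrt{1-\alpha}$. This proves Corollary~\ref{cor:decisions}(b), and \eqref{eq:reduce} gives $\Reg\le Cr_\eps$.\qed

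\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

Use the family of Appendix~\ref{app:obstacles} with $\xi=\min\{1,\sqrt{\log(1/\eps)/(33s)}\}$. Write $\E_k$ for expectation under $\theta_k$, and $(S,p)$ for $(S_J,p_J)$. Let $\lambda_k=\pi_0/(\pi_0+1/2+\theta_k)$ be the lfdr on $I_1$, which is its smallest value. For $\pi_0\in[1/2,1]$, direct calculation gives
\[
\lambda_0-\lambda_1\ge\xi/28,\qquad\eta_{\theta_1}\ge\frac{\pi_0}{\pi_0+1/4}\ge\lambda_0+\frac15\ \text{ off }I_1,\qquad\PP_1\{p\in I_1\}\ge\pi_1 .
\]

We first show that scores almost never fall much below $\lambda_0$. Under $\theta_0$, $\PP\{Y_i=1\mid S_i\}=\E[\eta_{\theta_0}(p_i)\mid S_i]\ge\lambda_0$. So $\delta=(\lambda_0-S)_+$ satisfies $\E_0\delta\le\eps$. By \eqref{eq:Z}, $\E_0(1+Z)^4\le1+11\pi_1\xi^2$. Since $\delta\le1$, H\"older's inequality gives
\[
\E_1\delta\le(\E_0\delta)^{3/4}\exp(11s\xi^2/4)\le\eps^{2/3}.
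\]

Under $\theta_1$, these scores are too large for $I_1$, so calibration forces hypotheses from elsewhere to share them. Let $\tau=\lambda_0+1/10$. Pointwise,
\[
\eta_{\theta_1}(p)-S\le1\{p\notin I_1\}-(\lambda_0-\lambda_1)+\delta .
\]
Calibration gives $\E_1[(\eta_{\theta_1}(p)-S)1\{S\le\tau\}]\ge-\eps$. Therefore
\[
\PP_1\{p\notin I_1,\,S\le\tau\}\ge\frac{\xi}{28}\,\PP_1\{S\le\tau\}-2\eps^{2/3}.
\]
By \eqref{eq:regL2} and Markov's inequality, each of the events $\{p\notin I_1,S\le\tau\}$ and $\{p\in I_1,S>\tau\}$ has probability at most $100\Reg$ under $\theta_1$. In particular, $\PP_1\{S\le\tau\}\ge\pi_1-100\Reg$. Hence
\[
104\Reg\ge\xi\pi_1/28-2\eps^{2/3}.
\]
Here $\xi\pi_1\ge r_\eps/6\ge1/(6m)$ and $\eps^{2/3}\le m^{-4/3}$. The claim follows for $m\ge C$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

If $n<C_0L$, all scores equal $1$. Then (a) and (b) are immediate, and (c) holds because the total loss is $m_1\le\sqrt{C_0m_1L}$. Assume $n\ge C_0L$.

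Define $E$ as in Appendix~\ref{app:upper}, with $\mu=(m-m_1)/2\in[m/4,m/2]$. Let $Q=\{H(2/3)\ge n/4,\ H(\Lambda)\ge n/20\}$. On $G\cap E$, these two counts are at least $n/3-O(\sqrt{Ln})$ and $n/12-O(\sqrt{Ln})$. So $G\cap E\subset Q$ when $C_0$ is large. Replace $G$ and $G_i$ by their intersections with $Q$. Now $\PP(G^c)\le\eps/5$.

\paragraph{Exactness.} Since $H\le n$, the maximizer $w$ is at most $3/4$. So the intervals $W_b$ are nested subsets of $(2/3,5/6]$, and the sets $T_b$ remain nested. Consider $G$, or $G_i$ with $p_i\notin\Lambda$. There $|N(\Lambda)-H(\Lambda)|\le h(n)$, so the unclipped value of $\rho$ lies in $[1,1+O(\sqrt{L/n})]$. For large $C_0$ no clipping occurs.

Concavity gives $H(z_b)/z_b\ge H(2/3)/(2/3)$, and hence $z_b\le3H(z_b)/n$. By the choice of $w$,
\[
H(W_b)\le12n(\rho-1)z_b=O\bigl(\sqrt{L/n}\,H(z_b)\bigr)=O(h_b).
\]
Since $h_b\ge L$, it follows that $\tilde N(W_b)\le C_1h_b$, where $C_1$ does not depend on $\Gamma$. Take $\Gamma=14+2C_1$. Adding $W_b$ to the core preserves \eqref{eq:low} and adds at most $C_1h_b$ in \eqref{eq:high}, so \eqref{eq:sandwich} still holds. Thus the tiers have their announced sizes on $G$.

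On $G_i$, the value $\rho=\nu/\{6(1+N^{-i}(\Lambda))\}$ is constant while $p_i\notin\Lambda$, and $p_i\in\Lambda$ puts $i$ in tier $K$. So for $0<b<K$, the set $\{p_i:i\in T_b\}$ has measure $|\Omega_b|+a_b=\rho z_b$.

\paragraph{Parts (a) and (b).} Condition on $\cD$ and let $q=\PP(G^c\mid\cD)$. By the last paragraph, \eqref{eq:EV} holds for $j<K$ with
\[
\kappa=\sum_i\E\,\frac{1_{G_i}}{6(1+N^{-i}(\Lambda))}=\E\sum_i\frac{1_{G_i}1\{p_i\in\Lambda\}}{\max(N(\Lambda),1)},
\]
where the sums run over the nulls in the batch. Thus $\kappa\le1$. If no non-null lies in $\Lambda$, then also $\kappa\ge1-q$, because $N(\Lambda)>0$ on $G$. Similarly, $\E R_j=(1-q)n_j+e'_j$ with $e'_j\ge0$ and $\sum_je'_j\le nq$. For a tier with $\ell_j<1$ we have $\nu u_j=\ell_jn_j$, and so
\[
\E V_j-\ell_j\E R_j=\{\kappa-(1-q)\}\,\ell_jn_j+e_j-\ell_je'_j .
\]
Over these tiers, the positive parts sum to at most $2nq$. Under the condition in (b), the absolute values sum to at most $3nq$. Tiers with score $1$ satisfy $V_j-R_j\le0$.

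The scores $\ell_j$ are functions of $\cD$. Multiply by $\phi(\ell_j)$, average over $\cD$ and add the two halves. This gives $\E[(Y_J-S_J)\phi(S_J)]\le\eps$ for all measurable $\phi$ with values in $[0,1]$. Under the condition in (b), it gives the same bound for all $\phi$ with values in $[-1,1]$ and $\phi(1)=0$. Maximizing over $\phi$ proves (a) and (b).

\paragraph{Part (c).} By (a), the reduction \eqref{eq:reduce} applies. The rest of Appendix~\ref{app:upper} needs two changes on $G\cap E$.

First, now $-O(\sqrt{Lm})\le\nu-\mu\le O(\sqrt{Lm}+\bar m)$. Since $t\sqrt{Lm}\le e(t)$, the first relation in \eqref{eq:compare} becomes
\[
\Psi(t)/2-O(e(t)+\bar m)\le\psi(t)\le\Psi(t)/2+O(e(t)).
\]
The implication \eqref{eq:local} uses only the upper bound, so it is unchanged.

Second, the knots cover only $[0,2/3]$, and \eqref{eq:gain} now ranges over $j,b\le K-1$. This matters only if $t^*>2/3$ or the knot maximizing $\psi$ is $z_K$. In either case \eqref{eq:local} gives $\sqrt{Lm}=O(\Delta)$, so every $h_b$ and $\gamma(t)$ is $O(\Delta)$. Moreover,
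\begin{equation}\label{eq:tail}
H(t)-H(x)\le\nu(t-x)+O(\Delta+\bar m)\qquad\text{for }1/2\le x\le t\le1 .
\end{equation}
So replacing $t^*$ by $\min(t^*,2/3)$ lowers $\psi$ by at most $O(\Delta+\bar m)$.

It remains to show that $\psi(z_K)\le\psi(z_{K-1})+O(\Delta+\bar m)$. If $z_{K-1}\ge1/2$, this follows from \eqref{eq:tail}. Otherwise apply Lemma~\ref{lem:knots}(ii) with $\sigma=d_K$, for which $z_K$ is a maximizing knot. It gives $H(1/2)-d_K/2\le H(2/3)-2d_K/3+O(\Delta)$. With \eqref{eq:tail}, this yields $d_K\le\nu+O(\Delta+\bar m)$. Hence $\psi(z_K)-\psi(z_{K-1})=u_K(\alpha d_K-\nu)\le O(\Delta+\bar m)$.

Thus \eqref{eq:Dalpha} holds with an additional term $C\bar m$, and \eqref{eq:reduce} gives (c).\qed

\subsection{Proof of Theorem~\ref{thm:general}}

Condition on the training third. The values \eqref{eq:pit} in the other two thirds follow a two-groups model with uniform nulls. For i.i.d.\ data a fixed split is equivalent to a random one, and the two halves are symmetric. So Appendix~\ref{app:upper} gives each batch calibration error at most $\eps$ and regret $O(r_\eps)$ against nondecreasing functions of $p$.

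To compare with $\hat g$, let $t_\alpha=\max\{P_0(\hat g\le\alpha),1/m\}$ and $g(p)=\inf\{\alpha\in[0,1]:t_\alpha\ge p\}$. Then $g\in\Gup$ and
\[
\{g(p)\le\alpha\}=\{p\le t_\alpha\}\supset\{\hat g(X)\le\alpha\}.
\]
The difference between these events has null probability at most $1/m$. The identity preceding \eqref{eq:reduce} gives $\E(Y-g(p))^2\le\E(Y-\hat g(X))^2+2/m$. Since $1/m\le r_\eps$, the first claim follows.

For consistency, choose increasing finite partitions $\mathcal P_n$ that generate the $\sigma$-field and satisfy $|\mathcal P_n|=o(n)$. Let $P$ be the law of $X$ and $P_n$ the empirical law of the training set. On a cell $A$, set
\[
\hat g=\frac{\pi_0P_0(A)}{\max\{\pi_0P_0(A),P_n(A)\}},\qquad 0/0=0 .
\]
Because $\pi_0P_0(A)\le P(A)$, we have $|P(A)\hat g-\pi_0P_0(A)|\le|P_n(A)-P(A)|$. Summing over cells gives $\E|\hat g(X)-\E[Y\mid\mathcal P_n]|\le\sqrt{|\mathcal P_n|/n}$. By martingale convergence and boundedness, $\hat g(X)\to\PP\{Y=1\mid X\}$ in $L_2$. If $\log(1/\eps_m)=o(m)$, then $r_{\eps_m}\to0$. The excess Brier score over $\PP\{Y=1\mid X\}$ therefore vanishes, and this excess equals $\E(S_J-\PP\{Y_J=1\mid X_J\})^2$.

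Conversely, suppose $\eps_m\le e^{-\beta m}$ along a subsequence, for some $\beta>0$. Apply Appendix~\ref{app:lower}, which does not use the parity of $m$, with $\eps=e^{-\beta m}$. The resulting $\xi$ does not depend on $m$. Under the single alternative $\theta_1$, the error \eqref{eq:regL2} therefore stays bounded away from zero along the subsequence.\qed

\end{document}
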